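# One Sparse Patch Suffices: Recovering Connected Manifolds of Unit-Norm Sparse Signals at the Optimal Order of Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much noise can be tolerated when the geometry of a manifold of sparse signals is learned from high-dimensional data. The signals are $k$-sparse or compressible unit vectors on a closed connected manifold in $\mathbb R^p$, with fixed dimension and reach at least a small constant. The noise is white Gaussian with known variance $\sigma^2$. The supports may move along the manifold, and its linear span and volume may grow with $n$. If every patch of unit size receives on the order of $m\gtrsim\log n$ or more of the $n$ samples, then all pairwise distances can be recovered to any fixed accuracy when $\sigma$ is a small multiple of $\sigma_*$, where
$$\sigma_*^{-2}=\log n+\frac km\log\Big(1+\frac{\sqrt{pm\log n}}{k}\Big).$$
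In the worst case no estimator succeeds at a large multiple of $\sigma_*$, provided that $k$ and $n/m$ lie between a constant and $p$. The threshold depends on the least sparse part of the manifold, but our bound on the running time depends only on its sparsest patch. If $p$ is polynomial in $n$ and a single patch has bounded sparsity, the threshold is attained in polynomial time without side information. On an explicit family of curves, the method tolerates a noise variance almost $\sqrt n$ times that at which all polynomials of polylogarithmic degree fail. Under two-sided density bounds, it also recovers every eigenvalue of the clean graph Laplacian with small relative error.

## 1 Introduction

Kernel and Laplacian embeddings are computed from pairwise distances, and high-dimensional noise destroys those distances. Sparsity is a natural remedy. In a nonlinear family of signals, however, the active coefficients change from one signal to the next, as they do when a localized feature moves across an image. Such a family need not lie near any low-dimensional subspace. Averaging similar observations would reduce the noise, but finding similar observations requires the distances that we are trying to estimate.

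We study this problem in the model
$$x_i=s_i+z_i\in\mathbb R^p,\qquad z_i\sim N(0,\sigma^2I_p),\qquad 1\le i\le n,\tag{1.1}$$
where the $s_i$ are sparse unit vectors drawn from an unknown connected manifold. We ask for the largest noise level at which their distances can be recovered, and whether an efficient algorithm can reach it.

### 1.1 Some Related Works

Kernel matrices of noisy high-dimensional data are analyzed in [8, 12], and distances are corrected for noise in [21]. These works do not use sparsity. In model (1.1), their guarantees for distances require at least that $\sigma^2\sqrt p$ be small. Our starting point is the work of Hu, Ding and Kang [16], who project onto the basis directions of largest empirical energy, in the manner of [19], and then embed. They obtain consistency when $\sigma$ decays polynomially, for a fixed manifold that lies in a subspace of fixed dimension spanned by compressible vectors. All of their signals therefore share essentially one support.

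More is known for finitely many clusters. The exact recovery threshold for two dense clusters is found in [22]. For sparse clusters with a common support, there is evidence that efficient algorithms need a much stronger signal than exhaustive search [13, 23]. The dense problem with many clusters shows a similar gap [13].

Several ideas that we use come from elsewhere. Grouping similar observations and then thresholding is the principle of BM3D [7]. Huang, Jiradilok and Mossel [17] reconstruct a manifold from a random geometric graph by building clusters one after another, using a nearly orthogonal frame of clusters to locate the next one. Our propagation step follows that geometric plan. Their data have independent noise for each pair of points, and their constants depend on the manifold. Here the noise is attached to the samples, and the bounds must be uniform in the volume. Spreading a solution from a seed also underlies spatial coupling [9, 20] and community recovery in graphs with locality [5, 15]. Our control of data reuse is a description-length argument in the spirit of [11].

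### 1.2 An Overview of Main Results and Contributions

Let $V$ measure the volume of the manifold, and let $m=n/V$ be the number of samples per patch. Put
$$L=\log n,\qquad \Lambda_k(\ell)=\frac k\ell\log\Big(1+\frac{\sqrt{p\ell L}}k\Big),\qquad \sigma_*^{-2}=L+\Lambda_k(m).\tag{1.2}$$
Up to logarithms, $\sigma_*^{-2}$ is $1+\min\{k/m,\sqrt{p/m}\}$. All of our results concern unit-norm signals, Gaussian noise of known variance, and closed connected manifolds of fixed dimension with reach bounded below.

First, we identify $\sigma_*$ as the threshold for uniform recovery of distances when $m\gtrsim L$. Theorem 3.3 gives the upper bound. Theorem 3.7 matches it up to a constant factor, with no logarithmic gap, when $k$ and $V$ lie between a constant and $p$ and the reach bound is small.

Second, we show that the computation has to be started at only one place. If $p$ is polynomial in $n$ and one patch, at an unknown location, has bounded sparsity, then the algorithm runs in polynomial time (Corollary 3.4). That patch may hold a vanishing fraction of the data. Elsewhere the signals may have almost $m$ times more active coordinates than a single observation could reveal. The lower bound already holds in the presence of such a patch, so the patch does not lower the statistical difficulty.

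Third, we compare this with low-degree polynomials, a standard proxy for spectral and message-passing methods [26]. On an explicit family of curves that have a sparse patch, polynomials of polylogarithmic degree fail once $\sigma^{-2}$ falls polylogarithmically below
$$\min\Big\{k,\ \sqrt p,\ \frac{kV}{\sqrt n},\ V\sqrt{\frac pn}\Big\}$$
(Theorem 3.8, for $k$ and $V$ at least polylogarithmic). Heuristically, these four terms correspond to thresholding each observation, raw inner products, energy screening and PCA.

Finally, Theorem 3.6 transfers the distance bound to the Gaussian kernel spectrum and, under an upper density bound, to Laplacian eigenmaps.

### 1.3 Organization and Notations

Section 2 describes the method and Section 3 states the results. Proofs are in Appendix A, and the standard facts that they use are collected in Appendix B.

**Conventions.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\|\cdot\|$ for the Euclidean or operator norm. A bar with a subscript $I$ denotes an average over $i\in I$. The constants $c,C$ may change from line to line. Gaussian noise is rotation invariant, so we take the sparsifying basis to be the standard one.

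## 2 Methodology

The method has an accuracy parameter $\varepsilon$ and two constants, $r$ and $C_2$, that depend only on the dimension $d$ and the reach bound. It is not given the sparsity or the volume.

### 2.1 Thresholded Local Averages

We first split each observation into three copies by the usual Gaussian device. Draw independent standard Gaussian vectors $g_{i1},g_{i2},g_{i3}$, with average $\bar g_i$, and set
$$x_i^{(a)}=x_i+\sqrt3\,\sigma(g_{ia}-\bar g_i)=s_i+z_i^{(a)}.$$
The vectors $z_i^{(a)}$ are independent $N(0,3\sigma^2I_p)$.

Let $\operatorname{soft}_t(u)=\operatorname{sign}(u)(|u|-t)_+$ act coordinatewise [10]. For $I\subset[n]$ of size $\ell\ge1$ and a tolerance $\eta>0$, define the *template*
$$w_{I,\eta}=\operatorname{soft}_{t\sigma_\ell}\big(\bar x_I^{(1)}\big),\qquad \sigma_\ell=\sigma\sqrt{3/\ell},\qquad t^2=4\log_+\frac{\sigma^2\sqrt{pL/\ell}}{\eta}.\tag{2.1}$$
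A template may be far from $\bar s_I$ in Euclidean norm. We only use its inner products with signals and observations.

### 2.2 Finding a Seed

A *chart* is a finite set of templates, one of which is designated as its center. The first chart comes from a search for a small right-angled simplex. Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Algorithm 1 (Seed chart).**

**Inputs:** The first and third copies, and $r$.

**Step one:** Write $\Gamma(I,J)=\langle w_{I,r^6},\bar x_J^{(3)}\rangle$. For $\ell=1,2,\dots$, search for sets $I_0,\dots,I_d$ of size $\ell$ such that, for all $a\ne b$,
$$\Gamma(I_a,I_a)\ge1-r^5,\qquad \Big|\Gamma(I_a,I_b)-1+\tfrac{r^2}2\|e_a-e_b\|^2\Big|\le r^{5/2}.\tag{2.2}$$
Stop at the first success.

**Output:** The chart $\{w_{I_a,r^6}\}_{a=0}^d$, with center $w_{I_0,r^6}$.

### 2.3 Propagation along the Manifold

A chart gives local coordinates to the samples near its center. These coordinates sort the samples into small cells, whose templates form the next chart. Each template is a new average of observations, so errors do not accumulate.

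**Algorithm 2 (Chart propagation).**

**Inputs:** The first and second copies, the seed chart, and $r,\varepsilon,C_2$.

**Step one (how to process a chart $\mathcal A$ with center $w_0$):** For $w\in\mathcal A$, let the *score* $g_w(j)$ be the point of $\varepsilon\mathbb Z\cap[-2,2]$ nearest to $\langle w,x_j^{(2)}\rangle$. Put
$$\rho(j)=\sqrt{(2-2g_{w_0}(j))_+},\qquad U_a=\{j:\rho(j)\le ar\},\qquad \Delta(i,j)=\max_{w\in\mathcal A}|g_w(i)-g_w(j)|.$$
Greedily choose a maximal $Q\subset U_3$ whose distinct elements satisfy $\Delta>r^3$. For $l\in Q$, form the *cell* $I_l=\{j\in U_4:\Delta(l,j)\le r^3\}$ and its template $w_{I_l,\varepsilon}$. Mark $U_2$ as *reached* by this chart. Unless this is the seed chart, mark $U_1$ as *covered* by it.

**Step two:** Process the seed chart. Then repeat the following while some $j$ is reached but not covered. Take a chart that reached $j$, and an element $l$ of its set $Q$ with $j\in I_l$. Process the new chart $\{w_{I_{l'},\varepsilon}:l'\in Q\}$ with center $w_{I_l,\varepsilon}$.

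**Step three:** For each $i$, use the first chart that covered $i$ to define $J_i=\{j\in U_4:\Delta(i,j)\le C_2\varepsilon\}$. Put $\widehat G_{ij}=\langle w_{J_i,\varepsilon},x_j^{(2)}\rangle$.

**Output:** $\widehat D_{ij}=(2-\widehat G_{ij}-\widehat G_{ji})_+$.

All choices are made by smallest index. If an instruction cannot be carried out, or more than $n+1$ charts are needed, the output is zero.

## 3 Main Results

### 3.1 Notations and Assumptions

For a manifold $\mathcal S$, write $B(s,h)=\{s'\in\mathcal S:\|s'-s\|\le h\}$. Fix $d\ge1$, $\tau\in(0,1]$ and $q\in[1,2)$, and put $\gamma=1-q/2$.

**Assumption 3.1.** The set $\mathcal S$ is a smooth, compact, connected $d$-dimensional submanifold of the unit sphere of $\mathbb R^p$. It has no boundary, and its reach in $\mathbb R^p$ is at least $\tau$. The signals are i.i.d. from a law $\mu$ on $\mathcal S$ with
$$\mu(B(s,h))\ge h^d/V\qquad(s\in\mathcal S,\ 0<h\le1).$$
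The noise vectors in (1.1) are independent of each other and of the signals, and $\sigma$ is known.

Call a vector $s$ *$k$-compressible* if $\|s\|_q^q\le k^{1-q/2}$. This is a convex condition, and it holds for every unit vector with at most $k$ nonzero entries.

**Assumption 3.2.** Every point of $\mathcal S$ is $k$-compressible. Every point of some ball $B(s_*,\tau)$ is $k_0$-compressible, where $1\le k_0\le k\le p$.

The second requirement is void when $k_0=k$. Let $\mathcal P(V,k,k_0)$ be the class of laws satisfying both assumptions, and put $m=n/V$. The quantities $p,V,k,k_0,\sigma$ may all depend on $n$.

The function $\Lambda_k(\ell)$ increases in $k$ and decreases in $\ell$, and it satisfies
$$\Lambda_k(a\ell)\le\Lambda_k(\ell)/a\qquad(0<a\le1).\tag{3.1}$$

### 3.2 Recovery of Pairwise Distances

**Theorem 3.3 (Uniform recovery).** There are positive constants $r,C_2$ depending only on $(d,\tau)$, and $\varepsilon_0,c_1,C_0,C$ depending only on $(d,\tau,q)$, with the following property. Suppose Assumptions 3.1 and 3.2 hold, $\varepsilon\le\varepsilon_0$, and
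$$m\varepsilon^d\ge C_0L,\qquad \sigma\sqrt L\le\varepsilon,\qquad \big(\sigma^2\Lambda_k(m\varepsilon^d)\big)^\gamma\le\varepsilon.\tag{3.2}$$
Then, with probability at least $1-Cn^{-10}$,
$$\max_{i,j}\big|\widehat D_{ij}-\|s_i-s_j\|^2\big|\le C\varepsilon,$$
and Algorithms 1 and 2 use at most $Cp\,n^{(d+1)\ell_0}$ arithmetic operations, where
$$\ell_0=\min\{\ell\in\mathbb N:\ \ell\ge1,\ \sigma^2\Lambda_{k_0}(\ell)\le c_1\}.$$

By (3.1), the conditions (3.2) hold whenever
$$\max\Big\{(C_0L/m)^{1/d},\ (\sigma/\sigma_*)^{2\gamma/(1+d\gamma)}\Big\}\le\varepsilon\le1.\tag{3.3}$$
In particular, recovery is consistent if $m/L\to\infty$ and $\sigma/\sigma_*\to0$.

**Corollary 3.4 (One sparse patch suffices).** Suppose Assumptions 3.1 and 3.2 hold, with $p\le n^\alpha$ and with $\alpha,k_0$ fixed. For each $\delta>0$ there are $c,C>0$, independent of $n,p,k,V$, with the following property. If $m\ge CL$ and $\sigma\le c\sigma_*$, then with probability at least $1-Cn^{-10}$ all squared distances are recovered to within $\delta$ in $O(p\,n^{d+1})$ operations.

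Indeed, (3.3) holds with a small constant $\varepsilon$. Moreover $\sigma^2\Lambda_{k_0}(1)\le C(\alpha,k_0)\sigma^2L\le c_1$, so $\ell_0=1$.

**Remark 3.5.** Consider the model of [16], with unit-norm signals on a closed connected manifold and Gaussian noise. If its sparsity exponent is $q_0$, then $k$ and $V$ are bounded for any $q\in[1,2)$ with $q>q_0$. For $\sigma=n^{-c}$ with $c$ small, (3.2) allows $\varepsilon=\sigma\sqrt L$. The rate in [16] is $\sigma^{\min\{1,2-q_0\}}$, so ours is faster when $q_0>1$. On the other hand, [16] allows unequal norms and sub-Gaussian noise of unknown variance, which we do not treat.

### 3.3 Convergence of Spectral Embedding

On a manifold of large volume the low Laplacian eigenvalues can be very small, so an additive error bound may say nothing about them. Part (b) below gives a relative bound.

For $h>0$, let $\mathbf L$ and $\widehat{\mathbf L}$ be the unnormalized graph Laplacians with weights
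$$W_{ij}=(1-\|s_i-s_j\|^2/h^2)_+,\qquad \widehat W_{ij}=(1-\widehat D_{ij}/h^2)_+.$$
Write $(\lambda_a,u_a)$ and $(\hat\lambda_a,\hat u_a)$ for their eigenpairs, in increasing order.

**Theorem 3.6 (Spectral convergence).** Under the conditions of Theorem 3.3, each of the following holds with probability at least $1-Cn^{-10}$.

(a) For $\mathsf h>0$, the ordered eigenvalues of the matrix $n^{-1}(e^{-\widehat D_{ij}/\mathsf h})$ are within $C(\varepsilon/\mathsf h+\sqrt{L/n})$ of those of the integral operator on $L^2(\mu)$ with kernel $e^{-\|s-s'\|^2/\mathsf h}$.

(b) Suppose that $h\le\tau$ and $\mu(B(s,2h))\le A_0h^d/V$ for all $s\in\mathcal S$. There is $C'=C'(d,\tau,q,A_0)$ such that, if $\delta=C'\varepsilon/h^2\le1/2$, then
$$(1-\delta)\mathbf L\preceq\widehat{\mathbf L}\preceq(1+\delta)\mathbf L.$$
Hence $|\hat\lambda_a-\lambda_a|\le\delta\lambda_a$ for every $a$. If $\lambda_a>0$ is simple, then
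$$\sin\angle(\hat u_a,u_a)\le\frac{2\delta}{g_a},\qquad g_a=\min_{b\ne a}\frac{|\lambda_a-\lambda_b|}{\lambda_a+\lambda_b}.$$

### 3.4 Optimality

**Theorem 3.7 (Matching lower bound).** There are $\tau_d,C>0$, depending only on $d$, with the following property. Suppose
$$\tau\le\tau_d,\qquad C\le k\le p,\qquad C\le V\le p,\qquad m\ge CL,\qquad \sigma\ge C\sigma_*.$$
Then for every estimator $\widetilde D$ there is $\mu\in\mathcal P(V,k,2d+6)$ under which
$$\mathbb P\Big(\max_{i,j}\big|\widetilde D_{ij}-\|s_i-s_j\|^2\big|\ge\frac1{d+1}\Big)\ge\frac12.$$

The next result compares the method with polynomial estimators on one and the same distribution.

**Theorem 3.8 (Comparison with low-degree polynomials).** Let $d=1$ and $\tau=\tau_1$. There is $C=C(q)$ such that the following holds if $\mathsf D\ge2$, $CL\le k\le p$ and $C\mathsf D^2\le V\le n$. There are a random law $\mu$ and a random variable $Y$, independent of the noise, with $\mathbb EY^2\asymp1/V$. With probability at least $1-n^{-10}$, they satisfy
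$$\mu\in\mathcal P(V,k,4),\qquad |Y-\langle s_1,s_2\rangle|\le C\sqrt{L/k}.$$
Moreover:

(a) If $\sigma^{-2}\le\mathsf D^{-C}\min\{k,\sqrt p\}\min\{1,V/\sqrt n\}$, then every polynomial $f$ of degree at most $\mathsf D$ in the data satisfies $\mathbb E(f-Y)^2\ge(1-C/\mathsf D)\,\mathbb EY^2$.

(b) If $\varepsilon\le\varepsilon_0$ and (3.2) holds, then an explicit function $\widehat Y$ of $\widehat D_{12}$ satisfies $\mathbb E(\widehat Y-Y)^2\le C(\varepsilon^2+L/k)\,\mathbb EY^2$.

For example, take $p=n$ and $k\asymp V\asymp\sqrt n$. Then $\sigma_*^2\asymp1/\log n$, and our method reaches this level in $O(n^3)$ operations. Polynomials of polylogarithmic degree already fail at $\sigma^2=n^{-1/2}\operatorname{polylog}n$. See [18] for a different problem in which an efficient algorithm outperforms low-degree polynomials.

**Remark 3.9 (The role of the sparse patch).** A polynomial-time version of Theorem 3.3 for $k_0=k$ would solve sparse clustering. Suppose we observe $y_i=\zeta_i\theta+z_i$, with random signs $\zeta_i$ and an unknown sparse unit vector $\theta$. Draw $(u_i,v_i)\in\mathbb R^d\times[0,1]$ uniformly from the upper unit hemisphere. With fresh standard Gaussian vectors, form
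$$x_i=\big(u_i+\sigma g_i,\ v_iy_i+\sigma(1-v_i^2)^{1/2}g_i'\big).$$
This is model (1.1) on a great $d$-sphere. Its distances reveal $\zeta_i\zeta_j$ whenever $v_i,v_j\ge1/2$. Sparse clustering is believed, though not proved, to be hard when $\sigma^{-2}\ll\min\{k,\sqrt p\}/\sqrt n$ [23]. This level can greatly exceed $\sigma_*^{-2}$.

## Appendix A. Technical Proofs

### A.1 Proofs for Recovery of Pairwise Distances

We first choose $r$ small in terms of $(d,\tau)$, and then $\varepsilon_0\le r^6$ small in terms of $(d,\tau,q,r)$. The unspecified constants in Lemmas A.1–A.4 depend only on $(d,\tau)$, and in particular not on $r$. Put
$$c_1=r^{6/\gamma}/12,\qquad \ell_\varepsilon=2^{-d-1}m\varepsilon^d,\qquad A_1=(1+50/r^2)^d.$$
"With high probability" means with probability at least $1-Cn^{-10}$. Facts (G1)–(G4) are stated in Lemma B.1.

**Lemma A.1 (Sampling).** For any given $h\in[\varepsilon,1]$, with high probability every ball $B(s,h)$, $s\in\mathcal S$, contains at least $2^{-d-1}mh^d$ signals.

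*Proof.* A maximal $h/2$-separated subset of $\mathcal S$ has at most $V(4/h)^d\le n$ points. The ball of radius $h/2$ around each of them has expected count at least $m(h/2)^d\ge2^{-d}C_0L$. By Chernoff's bound, with high probability each count is at least half its mean. Every $B(s,h)$ contains one of these balls. ∎

From now on, condition on signals for which Lemma A.1 holds with $h=\varepsilon$. Let $\mathcal V$ consist of the signals and the unit secants $(s_i-s_j)/\|s_i-s_j\|$, so that $|\mathcal V|\le n^2$. For a deterministic set $I$, write $\widetilde w_{I,\eta}=\mathbb Ew_{I,\eta}$.

**Lemma A.2 (Templates).**

(a) We have $\|\widetilde w_{I,\eta}\|\le1$. If $\bar s_I$ and $s$ are $k'$-compressible and $\sigma^2\Lambda_{k'}(|I|)\le\eta$, then
$$\max\big\{|\langle\widetilde w_{I,\eta}-\bar s_I,s\rangle|,\ \|\widetilde w_{I,\eta}-\bar s_I\|^2\big\}\le\big(12\sigma^2\Lambda_{k'}(|I|)\big)^\gamma.$$

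(b) With high probability, simultaneously for all nonempty $I,J$ with $|I|=|J|$, all $\eta\in\{\varepsilon,r^6\}$ and all $v\in\mathcal V$,
$$|\langle w_{I,\eta}-\widetilde w_{I,\eta},v\rangle|\le C\varepsilon,\qquad \sigma\sqrt L\,\|w_{I,\eta}\|\le C\eta,\qquad |\Gamma(I,J)-\langle\widetilde w_{I,r^6},\bar s_J\rangle|\le Cr^6.$$

*Proof.* Let $\ell=|I|$. Then $w_{I,\eta}=\operatorname{soft}_{t\sigma_\ell}(\bar s_I+\sigma_\ell g)$ with $g$ standard Gaussian.

(a) The scalar map $u\mapsto\mathbb E\operatorname{soft}_{t\sigma_\ell}(u+\sigma_\ell g_1)$ is odd, nondecreasing, $1$-Lipschitz and within $t\sigma_\ell$ of the identity. Hence $\|\widetilde w_{I,\eta}\|\le\|\bar s_I\|\le1$. Also, each coordinate of $\widetilde w_{I,\eta}-\bar s_I$ is bounded in absolute value by the minimum of $t\sigma_\ell$ and the absolute value of that coordinate of $\bar s_I$. By Hölder's inequality, both quantities in (a) are at most
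$$(t\sigma_\ell)^{2-q}k'^{\,1-q/2}=(k't^2\sigma_\ell^2)^\gamma.$$
Put $u=\sqrt{p\ell L}/k'$. Since $u\le(1+u)\log(1+u)$,
$$\sigma^2\sqrt{pL/\ell}=\sigma^2k'u/\ell\le(1+u)\sigma^2\Lambda_{k'}(\ell)\le(1+u)\eta.$$
Thus $t^2\le4\log(1+u)$, and $k't^2\sigma_\ell^2\le12\sigma^2\Lambda_{k'}(\ell)$.

(b) Both $\langle w_{I,\eta},v\rangle$ and $\|w_{I,\eta}\|$ are $\sigma_\ell$-Lipschitz functions of $g$. There are at most $n^\ell$ sets of size $\ell$. Gaussian concentration and a union bound over $\ell,I,\eta,v$ show that all these functions are within $C\sigma_\ell\sqrt{\ell L}\le C\varepsilon$ of their means.

Next, $\mathbb E\operatorname{soft}_t(g_1)^2\le e^{-t^2/2}$, so (2.1) gives
$$\sigma\sqrt L\,\mathbb E\|w_{I,\eta}\|\le\sigma\sqrt L\big(1+\sigma_\ell\sqrt p\,e^{-t^2/4}\big)\le\varepsilon+\sqrt3\,\eta.$$
This proves the first two bounds.

Given the first copy, $\langle w_{I,r^6},\bar z_J^{(3)}\rangle$ is centered Gaussian with standard deviation $\sigma_\ell\|w_{I,r^6}\|$. A union bound over the at most $n^{2\ell}$ pairs bounds it by $C\sigma\sqrt L\|w_{I,r^6}\|\le Cr^6$. As $\bar s_J$ is an average of elements of $\mathcal V$, the third bound follows. ∎

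Condition also on first and third copies for which (b) holds. Every template $w$ then satisfies $|\langle w,v\rangle|\le3/2$ for $v\in\mathcal V$. By (3.1) and (3.2),
$$\sigma^2\Lambda_k(\ell_\varepsilon)\le2^{d+1}\varepsilon^{1/\gamma}\le\min\{\varepsilon,c_1\}.\tag{A.1}$$
Therefore, whenever $|I|\ge\ell_\varepsilon$,
$$|\langle w_{I,\varepsilon}-\bar s_I,s_j\rangle|\le C\varepsilon\quad(j\in[n]),\qquad |\langle w_{I,\varepsilon}-\bar s_I,v\rangle|\le C\sqrt\varepsilon\quad(v\in\mathcal V).\tag{A.2}$$

Call a chart $\mathcal A$ with center $w_0$ *valid at* $c\in\mathcal S$ if $|\mathcal A|\le A_1$ and the following hold.

- **(V1)** For all $j$, we have $\big|\sqrt{(2-2\langle w_0,s_j\rangle)_+}-\|s_j-c\|\big|\le r/20$.
- **(V2)** For $s_i,s_j\in B(c,5r)$, we have $\max_{w\in\mathcal A}|\langle w,s_i-s_j\rangle|\ge\frac r{3\sqrt d}\|s_i-s_j\|$.

**Lemma A.3 (The seed).** Algorithm 1 stops with $\ell\le\ell_0$ and returns a valid chart.

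*Proof.* We first exhibit a solution of (2.2). Let $c_0=s_*$. Let $c_1,\dots,c_d$ be the endpoints of geodesics of length $r$ that leave $s_*$ in orthonormal directions. By (G2),
$$\langle c_a,c_b\rangle=1-\tfrac{r^2}2\|e_a-e_b\|^2+O(r^3).$$
By (A.1), $\ell_0\le\lceil\ell_\varepsilon\rceil$. So we can choose sets $I_a$ of $\ell_0$ signals in $B(c_a,\varepsilon)\subset B(s_*,\tau)$. Lemma A.2 with $k'=k_0$ gives $\Gamma(I_a,I_b)=\langle c_a,c_b\rangle+O(r^6)$. Thus (2.2) holds.

Now take any solution of (2.2), and write $w_a=w_{I_a,r^6}$. Then $\langle\widetilde w_a,\bar s_{I_a}\rangle\ge1-2r^5$. Some signal indexed by $I_a$, which we now call $c_a$, therefore has $\langle\widetilde w_a,c_a\rangle\ge1-2r^5$. Since $\|\widetilde w_a\|\le1$, both $\bar s_{I_a}$ and $c_a$ are within $2r^{5/2}$ of $\widetilde w_a$. It follows that
$$\langle w_a-c_a,v\rangle=O(r^{5/2})\quad(v\in\mathcal V),\qquad \|c_a-c_b\|^2=r^2\|e_a-e_b\|^2+O(r^{5/2}).$$

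The first estimate gives (V1) at $c_0$, with error $O(r^{5/4})$. By the second, the vectors $u_a=(c_a-c_0)/r$, $1\le a\le d$, have Gram matrix $I_d+O(r^{1/2})$. By (G3), they and every unit secant $v$ of $B(c_0,5r)$ lie within $O(r)$ of the tangent space at $c_0$. Hence $\sum_a\langle u_a,v\rangle^2=1+O(r^{1/2})$. For such $v\in\mathcal V$, some $a$ thus satisfies $|\langle w_a-w_0,v\rangle|\ge2r/(3\sqrt d)$. This proves (V2). ∎

Say that the scores of a chart are *$\kappa$-accurate* if $|g_w(j)-\langle w,s_j\rangle|\le\kappa$ for all $j$ and all $w$ in the chart.

**Lemma A.4 (One step).** Suppose a chart is valid at $c$ and has $\kappa$-accurate scores, where $\kappa\le r^3/10$. Then
$$\big|\rho(j)-\|s_j-c\|\big|\le r/10\qquad(j\in[n]),\tag{A.3}$$
$$\frac r{3\sqrt d}\|s_i-s_j\|-2\kappa\le\Delta(i,j)\le2\|s_i-s_j\|+2\kappa\qquad(i,j\in U_4).\tag{A.4}$$
Moreover, any chart made from it in Step two, for a sample $j\in U_2$, is valid at a point $c'$ with $\|c'-s_j\|\le r/10$.

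*Proof.* The two displays follow from (V1), (V2) and the bound $|\langle w,v\rangle|\le3/2$.

By (A.4), the signals indexed by $Q$ are $0.4r^3$-separated, so (G3) gives $|Q|\le A_1$. By (A.3) and (A.4), the cell $I_l$ contains every index whose signal lies in $B(s_l,\varepsilon)$. All of its signals lie in $B(s_l,\delta_1)$, where $\delta_1=4\sqrt d\,r^2\le r/10$. In particular, (A.2) applies to every cell. By maximality of $Q$, the cells cover $U_3$.

Let $j\in U_2\cap I_l$, and put $c'=s_l$. Then $\|c'-s_j\|\le\delta_1$ and $\|c'-c\|\le2.2r$. Because the signals have unit norm,
$$2-2\langle\bar s_{I_l},s_i\rangle=\frac1{|I_l|}\sum_{i'\in I_l}\|s_{i'}-s_i\|^2.$$
The square root of the right side is within $\delta_1$ of $\|c'-s_i\|$. With (A.2), this gives (V1) with error $\delta_1+C\sqrt\varepsilon\le r/20$.

For (V2), let $v\in\mathcal V$ be a unit secant of $B(c',5r)$. By (G3), there is a unit tangent vector $u$ at $c'$ with $\|u-v\|\le Cr$. Let $c_\pm$ be the endpoints of the geodesics of length $r/2$ from $c'$ in the directions $\pm u$. They lie in $B(c,2.7r)$. Each is within $\varepsilon$ of a signal, whose index belongs to $U_3$ and hence to some cell $I_\pm$. Thus $\|\bar s_{I_\pm}-c_\pm\|\le2\delta_1+\varepsilon$. By (A.2) and (G2),
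$$\langle w_{I_+,\varepsilon}-w_{I_-,\varepsilon},v\rangle=r+O(r^2)\ge2r/3.$$
Both templates belong to the new chart, so (V2) holds. ∎

It remains to show that the scores are accurate. This needs care, because later templates depend on the second copy through the cells. Splitting the data once per chart would cost a factor of order $V$. We use instead the fact that each sample passes only $O(\log n)$ bits about its second copy to Steps one and two.

**Proof of Theorem 3.3.** Only the second copy is still random. The seed templates are fixed, so by Lemma A.2(b) their scores are $Cr^6$-accurate with high probability.

*Reports and scripts.* Define the *report* of sample $j$ to a chart to be blank if $j\notin U_4$, and otherwise to be its list of scores. All cells, charts, marks and sets $J_i$ are functions of the reports.

Put $A_2=26^d+1$. A *script* is a sequence of $n+1$ possible reports, at most $A_2$ of which are not blank. Each nonblank report lists at most $A_1$ grid values. Since $\varepsilon\ge1/n$, the number of scripts is at most
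$$(n+2)^{A_2}(6/\varepsilon)^{A_1A_2}\le n^{C(d,r)}.$$

For a sample $j$ and a script, run Algorithm 2 with the reports of $j$ read from the script, up to the formation of the templates in Step three. Halt if an instruction is undefined, or if more than $n+1$ charts are needed. This run forms at most $n^3$ templates $w_{I,\varepsilon}$, and they are independent of $z_j^{(2)}$.

Take a union bound over $j$, the scripts and these templates. With high probability, all of them satisfy
$$|\langle w,z_j^{(2)}\rangle|\le C(d,r)\,\sigma\sqrt L\,\|w\|\le C_1\varepsilon,\tag{A.5}$$
where $C_1=C_1(d,\tau)$. We work on this event, put $C_2=2C_1+4$, and require $(C_1+1)\varepsilon_0\le r^3/10$.

*Induction.* We claim that every chart is valid, and that the charts after the seed have $(C_1+1)\varepsilon$-accurate scores and $0.8r$-separated locations. Suppose this holds for the first $T$ charts.

By (A.3), a nonblank report of $j$ places the location of the chart in $B(s_j,5r)$. By (G3), sample $j$ has made at most $A_2$ nonblank reports. Its reports so far, followed by blanks, therefore form a script. The corresponding scripted run agrees with the real run through $T$ charts, so it forms the templates of chart $T+1$. Hence (A.5) applies to those templates, for every $j$, and their scores are $(C_1+1)\varepsilon$-accurate.

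Suppose chart $T+1$ is made for the sample $j$. By Lemma A.4, it is valid at a point within $r/10$ of $s_j$. Since $j$ was not covered, (A.3) puts $s_j$ more than $0.9r$ from the location of every earlier chart other than the seed. This gives the separation and proves the claim. The new chart covers $j$, so the algorithm uses at most $n+1$ charts.

*All samples are covered.* The seed reaches at least one sample. At termination, every reached sample is covered. If a chart covers $i$ and $\|s_j-s_i\|\le r/2$, then by (A.3) it reaches $j$. The signals are $\varepsilon$-dense in the connected set $\mathcal S$, so the graph joining signals at distance at most $r/2$ is connected. Thus every sample is covered.

*The output.* By (A.3), (A.4) and the choice of $C_2$, the set $J_i$ contains every index whose signal lies in $B(s_i,\varepsilon)$. All of its signals lie in $B(s_i,C\varepsilon)$, where $C$ may now depend on $r$. The complete list of reports of any $j$, followed by blanks, is a script, so (A.5) applies to $w_{J_i,\varepsilon}$. With (A.2), we obtain
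$$|\widehat G_{ij}-\langle s_i,s_j\rangle|\le|\langle w_{J_i,\varepsilon},z_j^{(2)}\rangle|+|\langle w_{J_i,\varepsilon}-\bar s_{J_i},s_j\rangle|+\|\bar s_{J_i}-s_i\|\le C\varepsilon.$$
This proves the error bound.

Finally, each chart costs $O(np)$ operations, and Step three costs $O(n^2p)$. Algorithm 1 costs at most $Cp\sum_{\ell\le\ell_0}\ell\binom n\ell^{d+1}\le Cp\,n^{(d+1)\ell_0}$. ∎

### A.2 Proofs for Spectral Convergence

**Proof of Theorem 3.6.** (a) The estimated and clean kernel matrices differ entrywise by at most $C\varepsilon/\mathsf h$. After division by $n$, they differ by at most that amount in operator norm. Apply Weyl's inequality and Lemma B.2(b).

(b) Take $C'$ large, so that $\varepsilon/h^2$ is small. We have $|\widehat W_{ij}-W_{ij}|\le C\varepsilon/h^2$, and both weights vanish unless $\|s_i-s_j\|\le1.1h$. Call such pairs *close*.

By (G4), a close pair is joined by a geodesic of length at most $1.2h$. By Lemma A.1, at least $cmh^d$ signals $s_l$ lie within $h/10$ of its midpoint, and these satisfy $W_{il},W_{jl}\ge1/2$. For $f\in\mathbb R^n$, it follows that
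$$(f_i-f_j)^2\le\frac C{mh^d}\sum_l\big[W_{il}(f_i-f_l)^2+W_{jl}(f_j-f_l)^2\big].$$
By Chernoff's bound, with high probability each $i$ belongs to at most $CA_0mh^d$ close pairs. Summing over close pairs gives $|f^\top(\widehat{\mathbf L}-\mathbf L)f|\le\delta f^\top\mathbf Lf$. The eigenvalue bound follows from the min–max principle.

For the eigenvectors we may assume $\delta\le g_a/2$. Write $\widehat{\mathbf L}-\mathbf L=\mathbf L^{1/2}E\mathbf L^{1/2}$ with $\|E\|\le\delta$. For $b\ne a$,
$$(\hat\lambda_a-\lambda_b)\langle u_b,\hat u_a\rangle=\sqrt{\lambda_b}\,\langle u_b,E\mathbf L^{1/2}\hat u_a\rangle,\qquad |\hat\lambda_a-\lambda_b|\ge\tfrac{g_a}2(\lambda_a+\lambda_b)\ge g_a\sqrt{\lambda_a\lambda_b}.$$
Also $\hat u_a^\top\mathbf L\hat u_a\le\hat\lambda_a/(1-\delta)\le3\lambda_a$. Therefore $\sum_{b\ne a}\langle u_b,\hat u_a\rangle^2\le3\delta^2/g_a^2$. ∎

### A.3 Proofs for Optimality

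Both lower bounds use a closed curve that passes through a sequence of random sparse vectors. Constants in the construction depend only on $d$.

**The profile.** Let $\psi_0(t)=e^{-1/(4-t^2)}\mathbf 1_{|t|<2}$, and put $\psi=\psi_0/(\sum_{l\in\mathbb Z}\psi_0(\cdot-l)^2)^{1/2}$. Let $N\ge16$ be the largest multiple of $4$ not exceeding $c_dV$, where $c_d\le1/4$ is small. For $l\in[N]$ and $t\in\mathbb R/2N\mathbb Z$, define
$$\psi_l(t)=\sum_{a\in\mathbb Z}(-1)^a\psi(t-l-aN),\qquad \Psi=(\psi_l)_{l\in[N]},\qquad \Phi=(|\psi_l|)_{l\in[N]}.$$
Both $\Psi$ and $\Phi$ are smooth curves of unit vectors, with $\Psi(t+N)=-\Psi(t)$ and $\Phi(t+N)=\Phi(t)$. At any $t$, at most one $l$ in each residue class modulo $4$ has $\psi_l(t)\ne0$.

The function $\psi_0$ has a strictly negative second logarithmic derivative on $(-2,2)$. Hence the ratio of two consecutive translates has nonzero derivative wherever both are positive, and $t\mapsto(\psi(t-l))_{l\in\mathbb Z}$ is an injective immersion. It commutes with integer shifts, and its values at points at least $4$ apart are orthogonal. By compactness,
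$$\|\Phi(t)-\Phi(t')\|\ge c\min\{1,\operatorname{dist}(t-t',N\mathbb Z)\}.\tag{A.6}$$

**The atoms.** Put $k'=\lfloor k/8\rfloor$ and $b=\lfloor p/(8k')\rfloor$. Reserve four groups of coordinates, each made of $k'$ blocks of size $b$. For $5\le l\le N$, let $\theta_l$ be supported on group $l\bmod4$. In each block it has a single entry $\pm k'^{-1/2}$, and all positions and signs are independent and uniform. Let $\theta_1,\dots,\theta_4$ be distinct fixed coordinate vectors outside the groups. Set
$$\theta(t)=\sum_l\psi_l(t)\theta_l.$$
The atoms active at any $t$ are orthonormal. Thus $\|\theta(t)\|=1$, and the first two derivatives of $\theta$ are bounded by an absolute constant.

**The manifolds.** For $\omega\in(\mathbb R/2\pi\mathbb Z)^{d-1}$, define
$$F(t,\omega)=(d+1)^{-1/2}\big(\theta(t),\ \Phi(t),\ (\cos\omega_a,\sin\omega_a)_{a=1}^{d-1}\big).$$
Under the conditions of Theorem 3.7, this uses at most $p$ coordinates and has at most $k$ nonzero entries. For $t\in[2,3]$ it has at most $2d+6$ nonzero entries.

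When $t'$ is close to $t+N$, the vector $\theta(t')$ is close to $-\theta(t)$. Together with (A.6), this gives
$$\|F(y)-F(y')\|\ge c\min\{1,\operatorname{dist}(y,y')\}\tag{A.7}$$
in the flat metric of the parameter torus. By Taylor's formula, $F(y')-F(y)$ lies within $C\min\{1,\operatorname{dist}(y,y')\}^2$ of the tangent space at $F(y)$. By (G1), the image is a connected manifold of reach at least some $\tau_d>0$.

After decreasing $\tau_d$, (A.7) shows that the ball of radius $\tau_d$ around $F(5/2,0)$ contains only points with $t\in[2,3]$. Let $\mu$ be the image of the uniform law. Since $F$ is Lipschitz, $\mu(B(s,h))\ge ch^d/N\ge h^d/V$. Thus $\mu\in\mathcal P(V,k,2d+6)$ for every choice of atoms.

**Proof of Theorem 3.7.** Draw the atoms at random, and let $s_i=F(t_i,\omega_i)$. Write $t_i=t_i^0+N(1-\zeta_i)/2$, with $t_i^0\in[0,N)$ and $\zeta_i=\pm1$. Reveal all $(t_i^0,\omega_i)$ to the estimator.

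Partition $[0,N)$ into intervals of equal constant length, short enough that $\langle\theta(t),\theta(t')\rangle\ge1/2$ within each. Since $n/N\asymp m\ge CL$, the following hold with probability at least $0.9$.

- Every interval contains at least three of the $t_i^0$.
- Every $\psi_l$ is nonzero at no more than $Cm$ of the $t_i^0$.
- The set $\mathcal J=\{j:t_j^0\in[6,N-1]\}$ has at least $n/2$ elements.

Fix such a configuration. The samples in $\mathcal J$ involve only random atoms. Generate $\zeta$ by drawing a uniform sign vector $\zeta^0$ and flipping its entry at a uniform index $J\in\mathcal J$. Reveal $\zeta^0$ as well.

For $i,j$ in the same interval, $\|s_i-s_j\|^2$ equals a known number minus
$$\tfrac2{d+1}\,\zeta_i\zeta_j\langle\theta(t_i^0),\theta(t_j^0)\rangle.$$
An estimator with uniform error below $1/(d+1)$ therefore determines all these products $\zeta_i\zeta_j$. Since each interval holds at least three samples, it determines $J$.

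Let $P_j$ be the law of the data when $J=j$, and $P_0$ the law with no flip, both averaged over the atoms. We show that $\mathrm{KL}(P_j\|P_0)\le L/10$. Fano's inequality then bounds the conditional success probability by $1/4$, because the hypotheses force $n$ to be large. This will prove the theorem.

The hypothesis $\sigma\ge C\sigma_*$ means that $\sigma^2L$ or $\sigma^2\Lambda_k(m)$ is a large constant or more. In the first case, note that the flip moves $s_j$ by $2/\sqrt{d+1}$. Convexity gives $\mathrm{KL}(P_j\|P_0)\le\sigma^{-2}\le L/10$.

In the second case, split the data matrix into pieces indexed by a random atom $l$ and one of its blocks. A piece consists of the columns of that block and the rows with $\psi_l(t_i)\ne0$. The pieces are disjoint and independent. The flip affects at most $4k'$ of them and nothing outside them.

After division by $\sigma$, a piece has the form $a\xi^\top+Z$. Here $\xi$ is uniform on the $2b$ signed coordinate vectors, $Z$ is standard Gaussian, and $a_i=\psi_l(t_i)/(\sigma\sqrt{(d+1)k'})$. With $\bar\beta=Cm/(k\sigma^2)$, we have $\beta:=\|a\|^2\le\bar\beta$ and $a_j^2\le\bar\beta/m$.

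Let $R_a$ be the density of the piece with respect to pure noise, and let $a'$ be $a$ with its $j$th sign flipped. Jensen's inequality and a Gaussian integral give
$$R_a\ge e^{-\beta/2},\qquad \mathbb E_ZR_aR_{a'}=1+\frac{\cosh\langle a,a'\rangle-1}b.$$
The second identity also holds with $a'=a$. The $\chi^2$ divergence for this piece, which bounds its KL divergence, is therefore at most
$$e^{\beta/2}\,\frac2b\big[\cosh\beta-\cosh(\beta-2a_j^2)\big]\le\frac4b\,a_j^2\,\beta e^{3\beta/2}.$$
Sum over the pieces and put $u=\sqrt{pmL}/k$. Since $k'/b\le Ck^2/p$,
$$\mathrm{KL}(P_j\|P_0)\le CL\,u^{-2}\bar\beta^2e^{3\bar\beta/2}.$$
Now $\bar\beta=C\log(1+u)/(\sigma^2\Lambda_k(m))\le c'\log(1+u)$, where $c'\le2/3$ is as small as we wish. The inequality $(1+u)\log^2(1+u)\le u^2$ gives $\mathrm{KL}(P_j\|P_0)\le Cc'^2L\le L/10$. ∎

**Proof of Theorem 3.8.** Let $s_i=\theta(t_i)$ with $t_i$ independent and uniform, and put $Y=\langle\Psi(t_1),\Psi(t_2)\rangle$.

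By Hoeffding's inequality, with probability at least $1-n^{-10}$,
$$\max_{l\ne l'}|\langle\theta_l,\theta_{l'}\rangle|\le C\sqrt{L/k}\le1/16.$$
This gives the bound on $|Y-\langle s_1,s_2\rangle|$. It also gives $\|\theta(t)-\theta(t')\|^2\ge\frac12\|\Psi(t)-\Psi(t')\|^2$, since at most eight atoms are involved. So (A.7) holds for $\theta$. The argument following (A.7) then gives $\mu\in\mathcal P(V,k,4)$, after decreasing $\tau_1$ and the constant $c_d$ if necessary.

We have $|Y|\le1$ and $\mathbb P(Y\ne0\mid t_1)\le8/N$. Also $\mathbb EY^2\ge\sum_l(\mathbb E\psi_l(t_1)^2)^2=1/N$. Thus $\mathbb EY^2\asymp1/V$.

(b) Let $\delta=C(\varepsilon+\sqrt{L/k})$, so that $|1-\widehat D_{12}/2-Y|\le\delta$ with high probability. Define $\widehat Y$ by clipping $1-\widehat D_{12}/2$ to $[-1,1]$ and replacing it by zero if its absolute value is at most $\delta$. Then $|\widehat Y-Y|\le2\delta\mathbf 1_{Y\ne0}$ with high probability. The exceptional event contributes at most $Cn^{-10}\le C\varepsilon^2/V$ to the mean squared error.

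(a) *Localization.* Put $H=N/\mathsf D^2\ge8$. Reveal $y_i=t_i+\vartheta_i\bmod N$, where the $\vartheta_i$ are independent and uniform on $[-H/2,H/2]$. Given $y=(y_i)$, the $t_i$ are independent and their laws are invariant under $t\mapsto t+N$. Modulo $N$, each is uniform on an arc of length $H$. All distances between parameters and labels below are taken modulo $N$.

Let $\mathcal G$ be the event that $y_1$ is farther than $4\mathsf DH$ from $0$. Fix $y\in\mathcal G$. We apply Lemma B.3 conditionally on $y$, with $X_{ij}=(s_i)_j/\sigma$.

Consider a multiset $\alpha$ of $\nu\le\mathsf D$ entries $(i_1,j_1),\dots,(i_\nu,j_\nu)$. Let $a$ be the number of distinct rows among $1,2,i_1,\dots,i_\nu$, and let $a'$ be the number of distinct columns. By multilinearity,
$$\kappa_\alpha=\sigma^{-\nu}\sum_{l_0,\dots,l_\nu}\operatorname{cum}(\xi_0,\dots,\xi_\nu),\qquad \xi_0=\psi_{l_0}(t_1)\psi_{l_0}(t_2),\qquad \xi_h=\psi_{l_h}(t_{i_h})(\theta_{l_h})_{j_h}.$$

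Join two factors if they share a row or a label. By independence, a term vanishes unless this graph is connected. In a nonzero term, each label is within $H/2+2$ of $y_i$ for every row $i$ of its factor. All labels are therefore within $3\mathsf DH$ of $y_1$. On $\mathcal G$, this excludes the four fixed atoms.

The law is invariant under $t_i\mapsto t_i+N$, and under a sign change in one column of all random atoms. So if $\kappa_\alpha\ne0$, rows $1$ and $2$ each occur an odd number of times in $\alpha$. All other rows, and all columns, occur an even number of times. Hence
$$\nu\ge2a-2\ge2,\qquad \nu\ge2a'.\tag{A.8}$$

*Size of a cumulant.* Fix the labels of a nonzero term. Link two factors if their labels differ by at most $3$, and call the connected components *clusters*. Suppose there are $g$ clusters, of which $g_i$ involve row $i$. The incidence graph of rows and clusters is connected, so $\sum_ig_i\ge a+g-1$.

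The moment–cumulant formula bounds the term by
$$(\nu+1)^{\nu+1}\max_\pi\prod_{P\in\pi}\mathbb E\Big|\prod_{h\in P}\xi_h\Big|,$$
where $\pi$ ranges over the partitions of $\{0,\dots,\nu\}$. The atoms contribute at most $k'^{-\nu/2}b^{-a'}$ to the product. Each part contributes at most $4/H$ for each row that it involves. In a nonzero product, factors in one part that share a row lie in one cluster, so row $i$ occurs in at least $g_i$ parts. The term is therefore at most
$$(\nu+1)^{\nu+1}k'^{-\nu/2}b^{-a'}(4/H)^{a+g-1}.$$

To count labelings with $g$ clusters, choose the clusters, then one label in each, then the remaining labels. This gives at most $(\nu+1)^{\nu+1}(7\mathsf DH)^g(6\nu+1)^{\nu+1}$ labelings. Summing over $g\le\nu+1$ yields
$$|\kappa_\alpha|\le\mathsf D^{C\nu}(\sigma^2k')^{-\nu/2}\,b^{-a'}H^{1-a}.$$

*Summation.* There are at most $n^{a-2}p^{a'}\mathsf D^{2\nu}$ multisets with given $(\nu,a,a')$. Using (A.8),
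$$\sum_{|\alpha|\le\mathsf D}\kappa_\alpha^2\le H^{-2}\sum_{\nu\ge2}\Big[\frac{\mathsf D^C}{\sigma^2k'}\max\Big\{1,\frac{\sqrt n}H\Big\}\max\Big\{1,\frac{\sqrt p}b\Big\}\Big]^\nu.$$
Since $k'\asymp k$, $b\asymp p/k$ and $H\asymp V/\mathsf D^2$, the hypothesis of (a) makes the bracket at most $1/(2\mathsf D)$. The sum is then at most $1/(\mathsf DH^2)$.

The sum is zero unless $y_1$ and $y_2$ are within $H+4$ of each other, an event of probability at most $3H/N$. Also $\mathbb E[Y^2\mathbf 1_{\mathcal G^c}]\le(8/\mathsf D)(8/N)$. Averaging Lemma B.3 over $y\in\mathcal G$ gives
$$\mathbb E(f-Y)^2\ge\mathbb EY^2-\frac{65}{\mathsf DN}\ge\Big(1-\frac{65}{\mathsf D}\Big)\mathbb EY^2.\qquad∎$$

## Appendix B. Geometric Facts and Standard Inequalities

**Lemma B.1 (Reach).** Let $\mathcal S$ be a compact smooth $d$-dimensional submanifold without boundary, with tangent spaces $T_s$.

**(G1)** The reach is at least $\tau$ if and only if $\operatorname{dist}(s'-s,T_s)\le\|s'-s\|^2/(2\tau)$ for all $s,s'\in\mathcal S$.

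In that case the following hold.

**(G2)** Unit-speed geodesics have acceleration at most $1/\tau$.

**(G3)** For $c\in\mathcal S$ and $\rho\le\tau/4$, every unit secant of $B(c,\rho)$ is within $2\rho/\tau$ of $T_c$. An $h$-separated subset of $B(c,\rho)$ has at most $(1+4\rho/h)^d$ points.

**(G4)** Points at distance $u<2\tau$ are at geodesic distance at most $2\tau\arcsin(u/(2\tau))$.

*Proof.* See [14, Theorem 4.18] for (G1), [24, Proposition 6.1] for (G2), and [3] for (G4). It is also shown in [3] that $\sin(\angle(T_s,T_c)/2)\le\|s-c\|/(2\tau)$. With (G1), this gives the first part of (G3). Projection onto $T_c$ thus shrinks distances in $B(c,\rho)$ by a factor of at most $2$, and a volume comparison gives the second part. ∎

**Lemma B.2.**

(a) If $F$ is $\lambda$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(|F(g)-\mathbb EF(g)|>u)\le2e^{-u^2/(2\lambda^2)}$.

(b) Consider a continuous positive semidefinite kernel bounded by $1$, and $n$ i.i.d. points. With probability at least $1-2e^{-u}$, the ordered eigenvalues of the kernel matrix divided by $n$ are within $2\sqrt{2u/n}$ of those of the integral operator.

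(c) If $J$ is uniform on $M\ge2$ values and the data have law $P_J$, then for any law $P_0$, every estimator satisfies $\mathbb P(\widehat J=J)\le(\max_j\mathrm{KL}(P_j\|P_0)+\log2)/\log M$.

*Proof.* See [4, Theorem 5.6], [25, Proposition 10], and Fano's inequality [6], respectively. ∎

**Lemma B.3 (Schramm–Wein).** Suppose we observe $X+Z$, where $Z$ is standard Gaussian and independent of the bounded pair $(X,Y)$. For a multiset $\alpha$ of coordinates, let $\kappa_\alpha$ be the joint cumulant of $Y$ and the corresponding entries of $X$. Then every polynomial $f$ of degree at most $\mathsf D$ satisfies
$$\mathbb E(f(X+Z)-Y)^2\ge\mathbb EY^2-\sum_{|\alpha|\le\mathsf D}\kappa_\alpha^2/\alpha!.$$

*Proof.* This is [26, Fact 1.1, Theorem 2.2 and Section 2.5] when $Y$ is a function of $X$. In general, replacing $Y$ by $\mathbb E[Y\mid X]$ changes neither $\mathbb E[fY]$ nor the cumulants. ∎

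For Laplacian eigenmaps see [1], and for Weyl's inequality and the min–max principle see [2].
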